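\documentclass[11pt,conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Relaying the First Coded Chunk Removes the Load Limit of a Slotted Peer-to-Peer System with Greedy Peers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A greedy peer accepts every useful chunk of a file and leaves once it can decode. Westphal's mechanism, in which the server gives one fountain-coded chunk per slot to a new peer, supports such peers when their arrival rate $\lambda$ is below the number $k$ of chunks in the file.

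We remove this limit by adding one rule: a new peer may receive its first chunk from a designated earlier peer. All other contacts stay uniformly random, and the server still uploads one chunk per slot. We assume $k\ge2$ and i.i.d.\ arrivals with finite variance and at least one peer per slot. If $\gamma$ new peers per slot on average receive a first chunk, the fountain-coded system is stable for $\lambda<k\gamma$, whichever useful chunks the peers select. For $\lambda>k\gamma$, no scheme with the same budget of directed transfers is stable. Westphal's mechanism is the case $\gamma=1$. Serving every new peer gives stability at every arrival rate, even if the code has a single parity chunk. With a fountain code, and arrival counts within a fixed factor of one another, the mean download time is then $k+O((k+\log\lambda)/\lambda)$ slots for large $\lambda$, where $k$ is the minimum possible.
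\end{abstract}

\section{Introduction}

Peer-to-peer content distribution is attractive because demand brings its own supply. A file is cut into $k$ chunks, and each peer uploads the chunks it has while it collects the others. A small server should thus be able to support any audience.

This fails when peers meet at random and leave upon completion. A large group may form whose members all lack the same last chunk, and then have nothing to give one another. This is the \emph{missing chunk syndrome}~\cite{Mathieu,HajekZhu}. The known remedies that work at every arrival rate, with a fixed server and peers that arrive empty, ask peers to stay after completion~\cite{ZhuHajek} or to forgo useful transfers~\cite{Oguz,Bilgen,Reddyvari,Khan}.

Westphal~\cite{Westphal} proposed a mechanism that asks neither. The server uses a fountain code~\cite{Byers} and spends its one upload per slot on a new peer. The main theorem of~\cite{Westphal} states that the system is stable if the arrival rate satisfies $\lambda<k$. A higher load requires cutting the file into more chunks.

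We keep $k$ fixed and let peers \emph{relay} the server's chunks to later arrivals. The relay concerns only the first chunk of a peer, and it is organized from the order of arrivals alone. In the slotted model of Section~\ref{sec:model}, with i.i.d.\ arrivals of finite variance and at least one arrival per slot, we prove three results for the fountain code.

First, if on average $\gamma$ new peers per slot receive a first chunk from the server or a relay, the system is stable for $\lambda<k\gamma$. Taking $\gamma=\lambda$ gives stability at every arrival rate. Taking $\gamma=1$ gives the theorem of~\cite{Westphal}, now with unbounded arrivals, arbitrary chunk selection and an explicit bound on the download time. We also find the threshold for finite codes.

Second, the threshold $k\gamma$ cannot be improved by any other use of the same number of directed transfers. In particular, no server policy alone supports $\lambda>k$, so some addition to the mechanism of~\cite{Westphal} is unavoidable.

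Third, if every new peer is served and the arrival counts stay within a fixed factor of one another, the mean download time tends to its minimum $k$ as $\lambda$ grows.

Section~\ref{sec:rel} reviews earlier work. Section~\ref{sec:model} gives the model and the theorems, which are proved in Sections~\ref{sec:proof1}--\ref{sec:proof3}. Section~\ref{sec:prac} discusses the cost of the relay, and Section~\ref{sec:con} concludes.

\section{Related Work}
\label{sec:rel}

Hajek and Zhu~\cite{HajekZhu} analyze the baseline system, in which peers arrive empty, all contacts are uniform and peers leave upon completion. It is unstable when the arrival rate exceeds the server's rate, for any rule that selects a useful chunk. The peers lacking the same last chunk are called the \emph{one-club}.

Westphal~\cite{Westphal} is our starting point. That paper treats bounded arrivals and uniform chunk selection. It also asserts that $\lambda<k$ is necessary, on the basis of an upper bound on a drift, and simulates an unstable case. We prove instability for $\lambda>k$. We borrow its workload function and its observation that a peer served on arrival stays for $k-1$ further slots, but we do not rely on its lemmas.

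Zhu and Hajek~\cite{ZhuHajek} allow peers to arrive with chunks. In their stability condition, a peer arriving with only the rare chunk accounts for $k$ departures. They also show that network coding enlarges the stability region when a portion of the peers arrive with coded chunks. Our threshold reflects the same count, and our instability proof follows the one-club approach of~\cite{HajekZhu,ZhuHajek}. However, in~\cite{ZhuHajek}, as in the coupon model of Massouli\'e and Vojnovi\'c~\cite{Massoulie}, the initial chunks come from an outside source whose rate must grow with $\lambda$. Here the peers supply them.

De Souza e Silva et al.~\cite{Souza} use a queueing model with an infinite one-club to obtain a throughput of $k$ times the server's rate, when the server gives rare chunks to new peers. They also propose that the tracker protect new peers, and that nearly complete peers slow their uploads.

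O\u{g}uz, Anantharam and Norros~\cite{Oguz} obtain stability at every arrival rate by having peers decline some downloads. Bilgen and Wagner~\cite{Bilgen} have the largest group decline some uploads, and prove stability for two chunks.

Reddyvari, Parag and Shakkottai~\cite{Reddyvari} suppress the most frequent chunks. They prove stability, and a download time bound independent of the arrival rate. Khan, Moharrami and Subramanian~\cite{Khan} suppress these chunks probabilistically, with a bound that is a polynomial of degree six in $k$. Like these authors, we bound means through quadratic potentials, in the manner of Kingman. Their models are in continuous time, so the bounds are not directly comparable with ours. Their protocols use chunk frequencies and refuse useful transfers. Ours does neither, but it directs one contact per peer.

\section{Model}
\label{sec:model}

\textbf{Code.} Fix $k\ge2$ and put $L=k-1$. The file is encoded into $K$ chunks, $k\le K\le\infty$, any $k$ of which suffice to decode. In slot $t=0,1,\dots$ the server produces one chunk $\sigma_t$. If $K=\infty$ (an ideal fountain code), this chunk is new. Otherwise it is drawn uniformly from the $K$ chunks. We write
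\[
\theta=1-\frac{k-1}{K}\in[1/k,1].
\]

\textbf{Arrivals.} In slot $t$, $A_t$ empty peers arrive, numbered $1,\dots,A_t$. We call them \emph{newcomers}, and the first $G_t$ of them are \emph{sponsored}. The pairs $(A_t,G_t)$ are i.i.d., with $1\le G_t\le A_t$ and
\[
\lambda=\E A_t,\qquad \gamma=\E G_t,\qquad \mu=\E A_t^2<\infty .
\]
Newcomers join the system at the end of their slot. We denote by $S_t$ the number of peers at time $t$, that is, at the start of slot $t$.

\textbf{Peers.} In each slot, each of the $S_t$ peers contacts one of the others, if any, uniformly at random. If the target held a useful chunk at the start of the slot, the peer downloads one such chunk. The rule that selects it is arbitrary and may depend on the whole past. A peer with $k$ chunks leaves at once. The contacts, the pair $(A_t,G_t)$ and the chunk $\sigma_t$ are drawn independently of one another and of the past. The history up to time $t$ is $\F_t$.

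\textbf{Relay.} Fix a width $r\in\{1,2,\dots,\infty\}$. In slot $t$ each sponsored newcomer receives one chunk, its \emph{first chunk}:
\begin{itemize}
\item newcomer $1$ receives $\sigma_t$ from the server;
\item newcomer $j$, for $2\le j\le G_t$, copies the first chunk of newcomer
\begin{equation}\label{eq:parent}
1+\big((j-2)\bmod\min(r,G_{t-L})\big)
\end{equation}
of slot $t-L$.
\end{itemize}
The other newcomers join empty. To start the system, $G_t$ is replaced by $1$ for $t<L$.

A sponsored newcomer of slot $s$ has at most $i$ chunks at time $s+i$. It is therefore present in slots $s+1,\dots,s+L$, so the relay is always possible and never delays a departure. The index~\eqref{eq:parent} is less than $j$. Hence
\begin{equation}\label{eq:age}
\text{sponsored newcomer $j$ of slot $t$ receives $\sigma_{t-iL}$ for some $0\le i<j$,}
\end{equation}
where $i$ is determined by the sequence $(G_s)$.

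For $G_t\equiv1$ and $K=\infty$ there is no relay. This is the mechanism of~\cite{Westphal}, with one new peer served in every slot as in the proof given there.

\begin{definition}
Let $\bar S=\limsup_{T\to\infty}\frac1T\sum_{t<T}\E S_t$. The system is \emph{stable} if $\bar S<\infty$ for every finite initial population. Following Little's law, the \emph{mean download time}, arrival slot included, is $\bar D=1+\bar S/\lambda$.
\end{definition}

Under uniform chunk selection, the system from time $L$ on is a Markov chain. Its state lists the chunk sets and the relay data of the last $L$ slots, up to renaming. There are finitely many states with $S_t\le s$, and stability gives them long-run weight at least $1-\bar S/s$. Transient and null states have long-run weight zero, so the chain almost surely enters a positive recurrent class. Positive recurrence is the notion of stability used in~\cite{Westphal}.

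Here is our main result. In the statements, $c$ denotes an absolute constant.

\begin{theorem}\label{theo:stable}
If $\lambda<k\theta\gamma$, the relay mechanism is stable, for every width and every chunk selection rule. If $G_t\equiv1$, $K=\infty$ and $\epsilon=1-\lambda/k>0$, then moreover
\begin{equation}\label{eq:delay1}
\bar D\le\frac{c}{\epsilon}\Big(k\ln\frac{k\mu}{\epsilon}+\frac{\mu}{k\lambda}\Big).
\end{equation}
\end{theorem}

For $K\ge k+1$ we have $k\theta\ge2k/(k+1)>1$, which gives the following.

\begin{corollary}\label{cor:all}
If $G_t=A_t$ and $K\ge k+1$, the relay mechanism is stable for every $k\ge2$ and every arrival law of the model, however large $\lambda$ is.
\end{corollary}

For the converse, we allow more general schemes. In a \emph{$G$-limited scheme}, peers arrive, make random contacts and leave as above. In addition, a controller that knows the whole history hands out at most $G_t$ chunks in slot $t$, choosing both the chunks and the recipients. The relay mechanism is such a scheme. So is any policy for a server of rate one, with $G_t\equiv1$.

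\begin{theorem}\label{theo:converse}
Consider either (a) any $G$-limited scheme with $\lambda>k\gamma$, or (b) the relay mechanism with $\lambda>k\theta\gamma$. There is $\delta>0$ such that, starting from $n$ peers with the same $k-1$ chunks,
\[
\Prb(S_t\ge\delta t\text{ for all }t)\to1\qquad\text{as }n\to\infty .
\]
In particular, the system is not stable. In case (b) with $K=\infty$, the population grows linearly with positive probability from every initial population.
\end{theorem}

A peer of the relay mechanism receives at most one chunk per slot, so $\bar D\ge k$. This bound is approached under heavy load.

\begin{theorem}\label{theo:delay}
Let $K=\infty$ and $G_t=A_t$. Suppose that $r\le A_t\le\beta r$ always, where $\beta\ge1$ is an integer and the width satisfies $2\beta\le r<\infty$. Then, for every chunk selection rule,
\[
\bar D\le k+c\,\beta^2\,\frac{k+\ln\lambda}{\lambda}.
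\]
\end{theorem}

\textbf{Where the threshold comes from.} Informally, suppose that nearly all peers hold the same $k-1$ chunks. Newcomers holding some other chunk appear at rate $\theta\gamma$. Each stays $k-1$ slots, releases about one club member per slot, and then leaves too. Departures thus occur at rate $k\theta\gamma$. The relay copies only first chunks, so the club has no influence on what the newcomers receive.

\section{Proof of Theorem~\ref{theo:stable}}
\label{sec:proof1}

Let $Z_t$ be the largest number of peers that hold the same $k-1$ chunks at time $t$, and let $Y_t=S_t-Z_t$. We bound the average of $S_t$ in terms of that of $Y_t$, and then the average of $Y_t$ by a constant plus a small multiple of that of $S_t$.

We write $\av{\xi}=\frac1T\sum_{t<T}\E\xi_t$, and $o(1)$ refers to $T\to\infty$. Each $S_t$ has a finite second moment, since $S_t\le S_0+\sum_{s<t}A_s$. Note also that $1\le\lambda\le\mu$. By monotone convergence, we can fix an integer $g\ge1$ such that
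\[
\kappa:=k\theta\,\E\min(G_t,g)>\lambda .
\]

\begin{lemma}\label{lem:pairs}
$(\kappa-\lambda)\av S\le2\kappa\av Y+4\lambda k^2g^2+\mu+o(1)$.
\end{lemma}

\begin{IEEEproof}
Let $V_t$ count the ordered pairs $(p,q)$ of peers at time $t$, with $p=q$ allowed, that together hold fewer than $k$ distinct chunks. Downloads and departures never increase this count.

Fix $t\ge L$, and put $w=gL$ and $u=t+w$. Let $\Lambda_t$ and $\Delta_t$ be the numbers of arrivals and departures in slots $t,\dots,u-1$. We claim that
\begin{equation}\label{eq:V}
\begin{split}
\E[V_{u+1}-V_u\mid\F_t]\le{}&2\lambda(S_t+\lambda w)+\mu+k^2g^2-2\kappa(S_t-2Y_t)\\
&+2kg\,\E[\Delta_t+\Lambda_t\mid\F_t].
\end{split}
\end{equation}
If $Z_t=0$, then $S_t-2Y_t\le0$, and the claim follows from $V_{u+1}-V_u\le2A_uS_u+A_u^2$.

Otherwise, let $C$ be a set of $k-1$ chunks held by $Z_t$ peers at time $t$. Call a peer a \emph{seed} if it is a sponsored newcomer of one of the $k$ slots $u-L,\dots,u$, its index is at most $g$, and its first chunk is not in $C$. Let $N$ count the seeds of slot $u$, let $R$ count the earlier ones, and put $B=N+R\le kg$. By~\eqref{eq:age}, the sponsored newcomers of these slots with index at most $g$ receive chunks produced in slot $t$ or later. Given $\F_t$ and the sequence $(G_s)$, each such chunk is outside $C$ with probability $\theta$. Hence
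\begin{equation}\label{eq:B}
\E[B\mid\F_t]=\kappa .
\end{equation}

Let $z$ peers hold exactly $C$ at time $u$, and let $X$ of them contact one of the $R$ earlier seeds in slot $u$. These seeds are all present, and the $X$ peers leave. We pass from $V_u$ to $V_{u+1}$ in three steps. Adding the newcomers, with their first chunks, adds at most $2(A_uS_u-Nz)+A_u^2$ pairs. Deleting the $X$ peers removes at least $z^2-(z-X)^2$ pairs. The remaining downloads and departures add none. Thus
\[
V_{u+1}-V_u\le2A_uS_u+A_u^2-2Nz-2zX+X^2 .
\]
Given $\F_u$, the variable $X$ is binomial with mean between $zR/S_u$ and $R$. Since $R\le(k-1)g$, its second moment is at most $R^2+R\le k^2g^2$. Using $z\ge z^2/S_u$, we get
\[
\E[V_{u+1}-V_u\mid\F_u]\le2\lambda S_u+\mu+k^2g^2-2\,\E[Bz^2/S_u\mid\F_u].
\]
A peer holding $C$ keeps this set until it leaves, so $z\ge Z_t-\Delta_t$. Also $S_u=S_t+\Lambda_t-\Delta_t$. Therefore
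\[
z^2/S_u\ge2z-S_u\ge S_t-2Y_t-\Delta_t-\Lambda_t ,
\]
and $Bz^2/S_u\ge B(S_t-2Y_t)-kg(\Delta_t+\Lambda_t)$. With~\eqref{eq:B}, this proves~\eqref{eq:V}.

Now take expectations in~\eqref{eq:V}, sum over $L\le t<T$ and divide by $T$. The left side telescopes and is at least $-o(1)$. We have $\av\Lambda=\lambda w$, and $\av\Delta\le\lambda w+o(1)$ because each peer leaves at most once. Hence
\[
2(\kappa-\lambda)\av S\le4\kappa\av Y+2\lambda^2w+4kg\lambda w+k^2g^2+\mu+o(1).
\]
The lemma follows from $w\le kg$ and $1\le\lambda<\kappa\le kg$.
\end{IEEEproof}

We next show that a large $Y_t$ forces many events. The difficult case is a dominant group with fewer than $k-1$ chunks. Fix an integer $n\ge2$ and put
\[
b=\theta\,(5/4)^{n-2}.
\]
Let $U_t$ be the number of arrivals plus the number of downloads through random contacts in slots $t,\dots,t+n-1$.

\begin{lemma}\label{lem:activity}
$\E[U_t\mid\F_t]\ge\frac{\theta}{72}\min(Y_t,b)$.
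\end{lemma}

\begin{IEEEproof}
We condition on $\F_t$, write $S=S_t$, and assume $Y_t>0$. Take a largest group of peers with identical chunk sets. Let $z$ be its size and $C$ its set.

At least $S(S-z)/2$ unordered pairs of peers have different sets. In each such pair, at least one peer can download from the other. So the expected number of downloads in slot $t$ is at least $(S-z)/2$. If $|C|=k-1$ or $z\le7S/8$, this is at least $Y_t/16$, and we are done.

Assume then that $|C|\le k-2$ and $z>7S/8$. Put $m=\min(S,b)/8$. Let $\Ev_i$ be the event that fewer than $m$ arrivals and random-contact downloads, in total, occur in slots $t,\dots,t+i-1$. Call a member of the group \emph{untouched} if it has downloaded nothing since time $t$. On $\Ev_i$, the untouched members form at least $3/4$ of the population at time $t+i$. Indeed, $(7S/8-d)/(S+a)\ge3/4$ whenever $a,d\ge0$ and $a+d\le S/8$.

Let $P_i$ count the members that have downloaded exactly one chunk in slots $t,\dots,t+i-1$. They are still present, because $|C|\le k-2$. Such a member is counted in $P_{i+1}$ if it contacts an untouched member in slot $t+i$. An untouched member is counted in $P_{i+1}$ if it contacts one of these $P_i$ peers. So on $\Ev_i$, given $\F_{t+i}$, the variable $P_{i+1}$ is at least a sum of independent Bernoulli variables with total mean at least $3P_i/2$. For $0\le x\le1/3$ we have $1-e^{-x}\ge5x/6$, and hence, on $\Ev_i$,
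\[
\E[e^{-xP_{i+1}}\mid\F_{t+i}]\le\exp\big(-\tfrac32P_i(1-e^{-x})\big)\le e^{-5xP_i/4}.
\]
For $i\ge2$ put $x_i=\frac13(4/5)^{i-2}$ and $\varphi_i=\E[e^{-x_iP_i}\one_{\Ev_i}]$. Since $\Ev_{i+1}\subseteq\Ev_i$, we obtain $\varphi_{i+1}\le\varphi_i$.

The server starts this growth. With probability at least $\theta$ we have $\sigma_t\notin C$. In that case, every untouched member that contacts newcomer $1$ of slot $t$ during slot $t+1$ is counted in $P_2$. On $\Ev_1$ the number of these members is binomial with mean at least $3/4$, so that $\E[e^{-P_2/3}\mid\F_{t+1}]\le e^{-5/24}\le5/6$. It follows that $\varphi_n\le\varphi_2\le1-\theta/6$.

On $\Ev_n$ we have $x_nP_n\le x_nb/8=\theta/24$. Therefore
\[
\Prb(\Ev_n)\le e^{\theta/24}\varphi_n\le e^{-\theta/8}\le1-\theta/9 .
\]
Outside $\Ev_n$ we have $U_t\ge m$. So $\E U_t\ge\theta\min(S,b)/72$, and $S\ge Y_t$.
\end{IEEEproof}

\begin{lemma}\label{lem:Y}
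\[
\av Y\le\frac{72}{\theta}\Big(2k\lambda n+\frac{3k^2\lambda n\av S+k^2n^2\mu}{b}\Big)+o(1).
\]
\end{lemma}

\begin{IEEEproof}
We have $Y_t\le(1+S_t/b)\min(Y_t,b)$. By Lemma~\ref{lem:activity},
\begin{equation}\label{eq:YU}
\av Y\le\frac{72}{\theta}\Big(\av U+\frac{\av{SU}}{b}\Big).
\end{equation}
Write $U_t=J_t+D_t$, where $J_t$ counts the arrivals and $D_t$ the downloads. The variable $J_t$ is independent of $\F_t$, with mean $\lambda n$ and second moment at most $n^2\mu$. Each peer downloads at most $k$ chunks, so $\av U\le(k+1)\lambda n+o(1)$.

Let $M_t$ be the total number of chunks that the peers at time $t$ still need. Then $S_t\le M_t\le kS_t$ and $0\le M_{t+n}\le M_t+kJ_t-D_t$. For $0\le d\le x$ we have $(x-d)^2\le x^2-xd$. Hence
\[
M_{t+n}^2\le(M_t+kJ_t)^2-S_tD_t ,
\]
and so
\[
\E[S_tD_t]\le\E M_t^2-\E M_{t+n}^2+2k^2\lambda n\,\E S_t+k^2n^2\mu .
\]
We add $\E[S_tJ_t]=\lambda n\,\E S_t$ and average over $t$. This gives $\av{SU}\le3k^2\lambda n\av S+k^2n^2\mu+o(1)$, which we substitute in~\eqref{eq:YU}.
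\end{IEEEproof}

It remains to combine the lemmas. Put $\epsilon=1-\lambda/\kappa$, and take the least $n\ge2$ for which
\[
b\ge\frac{864\,k^2n\mu}{\theta\epsilon}.
\]
Since $b$ is exponential in $n$ and $\theta\ge1/k$, we have $n=O(\ln(k\mu/\epsilon))$ with an absolute constant. Lemma~\ref{lem:Y} then gives
\[
2\av Y\le\frac{\epsilon}{2}\av S+\frac{289\,k\lambda n}{\theta}+o(1).
\]
We divide the inequality of Lemma~\ref{lem:pairs} by $\kappa$ and insert this bound. As $\av S$ is finite for each $T$, we may rearrange and let $T\to\infty$:
\[
\bar S\le\frac2\epsilon\Big(\frac{289\,k\lambda n}{\theta}+\frac{4\lambda k^2g^2+\mu}{\kappa}\Big)<\infty .
\]
For $G_t\equiv1$ and $K=\infty$ we take $g=1$, so that $\theta=1$ and $\kappa=k$, and we obtain~\eqref{eq:delay1}. This proves Theorem~\ref{theo:stable}.

\section{Proof of Theorem~\ref{theo:converse}}
\label{sec:proof2}

Fix a set $C$ of $k-1$ chunks. At time $t$, let $z_t$ \emph{club} peers hold exactly $C$, let $I_t$ \emph{inner} peers hold a proper subset of $C$, and let $O_t$ \emph{outer} peers hold a chunk outside $C$. Put $y_t=I_t+O_t$. We prove the first assertion more generally for $z_0=n\to\infty$ with $y_0$ bounded.

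We first choose a bound $N_t$ on the number of chunks outside $C$ handed out in slot $t$. In case (a), and in case (b) with $K=\infty$, let $N_t=G_t$ and $\nu=\gamma$. In case (b) with $K<\infty$, let $N_t$ be the exact number and $\nu=\theta\gamma$. In all cases the law of $(A_t,N_t)_{t\ge0}$ does not depend on $n$, and
\begin{equation}\label{eq:lln}
\frac1t\sum_{s<t}N_s\to\nu\quad\text{almost surely}.
\end{equation}
Only the last case needs an argument. Extend the i.i.d.\ sequence $(G_s,\sigma_s)$ to all $s\in\mathbb Z$, and apply~\eqref{eq:parent} without the start-up exception. The resulting counts are stationary and ergodic, with mean $\theta\gamma$. By~\eqref{eq:age} they agree with $N_t$ whenever $G_tL\le t$, which holds for all large $t$ by the Borel--Cantelli lemma. The ergodic theorem gives~\eqref{eq:lln}.

Choose $a\in(1,2]$ with $\lambda>ak\nu$, and put
\[
\delta=\frac{\lambda-ak\nu}{3},\qquad\eta=\frac{a-1}{2k},\qquad\tau=\inf\{t:y_t>\eta z_t\}.
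\]

\begin{lemma}\label{lem:few}
$\E[y_t^2\one_{\{\tau\ge t\}}]$ is bounded uniformly in $t$ and $n$.
\end{lemma}

\begin{IEEEproof}
Let $Q_t$ be the number of chunks still needed by the inner and outer peers, so that $y_t\le Q_t\le ky_t$. Let $B_t$ of these peers contact the club in slot $t$. Each of them downloads a chunk. A club peer that receives a new chunk leaves. Hence $Q_{t+1}\le Q_t-B_t+kA_t$.

For $t<\tau$ we have $\E[B_t\mid\F_t]\ge y_t/2\ge Q_t/(2k)$. Since $(Q_t-B_t)^2\le Q_t^2-Q_tB_t$, Minkowski's inequality gives
\[
\|Q_{t+1}\one_{\{\tau\ge t+1\}}\|_2\le\Big(1-\frac1{2k}\Big)^{1/2}\|Q_t\one_{\{\tau\ge t\}}\|_2+k\sqrt\mu .
\]
The lemma follows by iteration.
\end{IEEEproof}

Let $W_t$ be the number of chunks still needed by the outer peers, and put $H_t=z_t+I_t-aW_t\le S_t$. The events of a slot change $H_t$ as follows:
\begin{itemize}
\item an arrival adds $1$;
\item a chunk outside $C$ that is handed out subtracts at most $1+a(k-1)\le ak$;
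\item an outer peer that contacts a club peer adds $a$;
\item a club peer that contacts an outer peer subtracts $1$;
\item an inner peer that contacts an outer peer subtracts at most $2k$.
\end{itemize}
No other event decreases $H_t$. Let $\xi_t$ be the sum over the last three kinds of events, with weights $a$, $-1$ and $-2k$. Then
\begin{equation}\label{eq:H}
H_{t+1}-H_t\ge A_t-akN_t+\xi_t .
\end{equation}
If $O_t=0$, then $\xi_t=0$. Otherwise, for $t<\tau$,
\[
\E[\xi_t\mid\F_t]=\frac{O_t\big((a-1)z_t-2kI_t\big)}{S_t-1}\ge0 .
\]
The contacts are independent, so $\operatorname{Var}(\xi_t\mid\F_t)\le(4+4k^2)O_t$.

We claim that each of the following events has probability tending to $1$ as $n\to\infty$:
\begin{align*}
&\textstyle\sum_{s<t}(A_s-akN_s)\ge2\delta t-n/8&&\text{for all }t;\\
&\textstyle\sum_{s<\min(t,\tau)}\xi_s\ge-\delta t-n/8&&\text{for all }t;\\
&y_t\le\tfrac\eta2(n/2+\delta t)&&\text{for all finite }t\le\tau .
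\end{align*}
The first follows from~\eqref{eq:lln} and the law of large numbers. For the second, we use the H\'ajek--R\'enyi inequality for martingales~\cite{Chow}: if $(m_t)$ is a square integrable martingale with $m_0=0$, and $(b_t)$ is positive and nondecreasing, then
\[
\Prb(|m_t|\ge b_t\text{ for some }t)\le\sum_{t\ge1}\E(m_t-m_{t-1})^2/b_t^2 .
\]
We apply it to the stopped sum of the $\xi_s-\E[\xi_s\mid\F_s]$, with $b_t=\delta t+n/8$. By Lemma~\ref{lem:few}, the bound is $O(1/n)$. The third event also fails with probability $O(1/n)$, by Lemma~\ref{lem:few}, Chebyshev's inequality and a union bound over $t$.

For large $n$ we have $H_0\ge3n/4$. On the three events, \eqref{eq:H} gives $S_t\ge H_t\ge n/2+\delta t$ for all finite $t\le\tau$. For these $t$ we then have $y_t\le\eta S_t/2$, which implies $y_t\le\eta z_t$. So $\tau=\infty$, and the first assertion is proved.

For the last assertion, let $K=\infty$ and $\lambda>k\gamma\ge2\gamma$. Some value $(a_0,g_0)$ of $(A_t,G_t)$ with $a_0-g_0\ge2$ has positive probability. Let $n>k$, and suppose that this value is drawn in each of the first $n+k-1$ slots. Call the unsponsored newcomers of the first $n$ slots \emph{reserved}. For $t\ge1$, let $p_t$ be newcomer $1$ of slot $t-1$. At time $t$ it holds just $\sigma_{t-1}$, which nobody else has.

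The following contacts have positive probability. Before slot $n$, the reserved peers contact only one another, and so stay empty. In each slot $t=n,\dots,n+k-2$, they all contact $p_t$. In each slot $t=1,\dots,n+k-2$, every unreserved peer other than $p_t$ contacts $p_t$, so that none of them stays more than $k+1$ slots.

At time $n+k-1$, at least $2n$ peers then hold the same $k-1$ chunks, and there are at most $(k+1)a_0$ others. For large $n$, we apply case (a) from that time on. This proves Theorem~\ref{theo:converse}.

\section{Proof of Theorem~\ref{theo:delay}}
\label{sec:proof3}

Put $t_0=(r+1)L$, and call a peer \emph{regular} if it arrives in slot $t_0$ or later. There are at most $S_0+\beta rt_0$ other peers.

\begin{lemma}\label{lem:spread}
Any chunk is the first chunk of at most $\beta$ regular peers from any $L$ consecutive slots, and of at most $\beta(r+1)$ regular peers in all.
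\end{lemma}

\begin{IEEEproof}
We have $G_s\ge r$ for $s\ge L$. Following~\eqref{eq:parent} backwards, newcomer $j\ge2$ of a slot $t\ge t_0$ receives $\sigma_{t-iL}$, where $i=1+((j-2)\bmod r)$. Each value of $i$ arises for at most $\beta$ indices $j$, and newcomer $1$ receives $\sigma_t$. So $\sigma_s$ goes to regular newcomers only in slots $s,s+L,\dots,s+rL$, and to at most $\beta$ in each.
\end{IEEEproof}

Put $m=\lceil8\beta(L+\ln(8\beta^2r))\rceil$. Let $R_t$ count the peers at time $t$ that did not arrive in slots $t-m,\dots,t-1$.

\begin{lemma}\label{lem:old}
$\av R\le1+o(1)$.
\end{lemma}

\begin{IEEEproof}
Consider a peer $p$ at a time $t\ge t_0+L$. It holds at most $L$ chunks, and it can download from any peer whose first chunk it lacks. The last $L$ slots brought at least $rL$ peers, all still present. By Lemma~\ref{lem:spread}, at least $(r-\beta)L\ge rL/2$ of them are useful to $p$, and at most $\beta(r+1)L$ regular peers in all are useless to $p$.

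So each contact succeeds, whatever the past, with probability at least some $q>0$ that may depend on $S_0$. Let $\zeta$ be the first time, not before $t_0+L$, at which all peers are regular. Then $\E\zeta<\infty$. A peer arriving in slot $s$ has expected stay at most $t_0+L+k/q$ given $\F_s$, and $\{s<\zeta\}\in\F_s$. Hence the initial peers and those arriving before slot $\zeta$ have a finite expected total stay. They contribute $o(1)$ to $\av R$.

From time $\zeta$ on, since $\beta\le r/2$, each contact succeeds with conditional probability at least
\[
\frac{r/2}{r/2+\beta(r+1)}\ge\frac1{2\beta+2}\ge\frac1{4\beta}.
\]
A peer arriving in slot $\zeta$ or later needs $L$ successes. The probability that it is still present after $i$ contacts is therefore at most
\[
\Prb\big(\mathrm{Bin}(i,\tfrac1{4\beta})<L\big)\le2^L\,\E\,2^{-\mathrm{Bin}(i,1/(4\beta))}=2^L\Big(1-\frac1{8\beta}\Big)^i .
\]
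At most $\beta r$ peers arrive per slot. Summing over $i\ge m$, these peers contribute at most $8\beta^2r\,2^Le^{-m/(8\beta)}\le1$ to $\E R_t$.
\end{IEEEproof}

Now let $t\ge t_0+m$. By Lemma~\ref{lem:spread}, at most $\beta L\lceil m/L\rceil+R_t\le2\beta m+R_t$ peers are useless to any given peer. As $S_t\ge2$, the conditional expected number of failed contacts in slot $t$ is at most
\[
\frac{S_t}{S_t-1}(2\beta m+R_t)\le4\beta m+2R_t .
\]
There are $S_t$ contacts in slot $t$, and a regular peer makes at most $L$ successful ones during its stay. With Lemma~\ref{lem:old}, this yields $\bar S\le\lambda L+4\beta m+2$, that is,
\[
\bar D\le k+\frac{4\beta m+2}{\lambda}.
\]
Since $\beta\le r\le\lambda$, we have $m=O(\beta(k+\ln\lambda))$. This proves Theorem~\ref{theo:delay}.

\section{Practical Considerations}
\label{sec:prac}

\subsection{Observations on Cost}

Few transfers need to be directed. Let $K=\infty$ and $g=\lfloor\lambda/k\rfloor+1$, and suppose that at least $g$ peers arrive in every slot. Then $G_t\equiv g$ gives stability. Of the $\lambda k$ transfers per slot, $\lfloor\lambda/k\rfloor$ are relayed, a fraction of at most $1/k^2$. By Theorem~\ref{theo:converse}, no smaller constant budget works when $\lambda/k$ is not an integer.

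A peer acts as a relay in only one slot of its stay. After the start-up, it relays at most one chunk if $G_t\equiv g\le r$, and at most $\beta$ chunks in the setting of Theorem~\ref{theo:delay}. With very bursty arrivals and $G_t=A_t$, one peer may have to serve many newcomers. As in~\cite{Westphal}, our model puts no hard limit on a peer's uploads in a slot.

A fountain code is not needed for Corollary~\ref{cor:all}. The $k$ original chunks and their bitwise sum form a code with $K=k+1$.

\subsection{Algorithm Design}

The server stores the addresses of at most $r$ sponsored newcomers from each of the last $k-1$ slots. It uploads to the first newcomer of a slot, and answers each other sponsored newcomer with the address given by~\eqref{eq:parent}. It needs no chunk lists and no chunk frequencies. With $G_t=A_t$ and $r=\infty$, stability requires no estimate of $\lambda$, and the file is never encoded again for a higher load.

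\section{Conclusion}
\label{sec:con}

In the slotted model studied here, a server of rate one cannot by itself support more than $k$ greedy peers per slot. Relaying first chunks moves the threshold to $k\theta\gamma$. If the code has a redundant chunk and every newcomer is sponsored, the limit disappears. With a fountain code and arrival counts within a fixed ratio, the mean download time also tends to its minimum as the load grows.

We have not treated the boundary $\lambda=k\theta\gamma$, slots without arrivals, or peers that abandon their download. Extending Theorem~\ref{theo:delay} to unbounded arrivals is another natural next step.

\end{document}
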